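\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\ve}{\varepsilon}
\newcommand{\err}{\operatorname{err}}
\newcommand{\re}{\operatorname{Re}}
\def\be{\begin{equation}}
\def\ee{\end{equation}}

\begin{document}
\title{Necessary and sufficient conditions in the\\ discrepancy principle for DSM}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $A$ be a closed, densely defined linear operator in a Hilbert space,
$Ay=f\ne0$, $y\perp N(A)$, $\|f_\delta-f\|\le\delta$, $Q_a:=AA^*+aI$.
Ramm proposed to approximate $y$ by the solution of
$\dot u=-u+A^*Q_{a(t)}^{-1}f_\delta$ at a root of the equation
\[
 \int_0^t e^{s-t}a(s)\|Q_{a(s)}^{-1}f_\delta\|\,ds=c\delta .
\]
He considered $1<c<2$ and monotone $a$ with $\dot a/a\to0$. We admit all
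bounded measurable $a(t)\to0$ which are positive and locally bounded away
from zero. For each $c>0$ we determine exactly which of them give
convergence, at every root $t\ge1$, for all $A$ and $y$.

For nonincreasing $a$ the answer is that $e^{pt}a(t)$ must be almost
increasing for some $p<2$ if $c>1$, and for $p=1$ if $c=1$. No $a$ works if
$c<1$. Among the admissible $a$ we also characterize those which give the
order $\delta^{2\gamma/(2\gamma+1)}$ for $y=(A^*A)^\gamma v$,
$0<\gamma\le\frac12$. For nonincreasing $a$, the same two conditions yield
convergence of the analogous method for weakly sequentially continuous,
locally Lipschitz nonlinear operators on uniformly convex Banach spaces,
provided that the minimal-norm solution is unique and nonzero.
\end{abstract}

\section{Introduction.}
Let $A$ be a closed, densely defined linear operator in a Hilbert space $H$,
with null-space $N(A)$ and range $R(A)$. Suppose that
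\be\label{e1} Ay=f\ne0,\qquad y\perp N(A),\qquad \|f_\delta-f\|\le\delta, \ee
and that $y$ is to be recovered from $f_\delta$ and $\delta$. Put $T:=A^*A$,
$Q:=AA^*$, $T_\alpha:=T+\alpha I$, $Q_\alpha:=Q+\alpha I$. In the version of
the dynamical systems method (DSM) studied in \cite{R}, one integrates
\be\label{e2}
 \dot u_\delta(t)=-u_\delta(t)+A^*Q_{a(t)}^{-1}f_\delta,\qquad u_\delta(0)=u_0,
\ee
and stops when
\be\label{e3}
 G_\delta(t):=\int_0^te^{s-t}h_\delta(a(s))\,ds=c\delta,\qquad
 h_\delta(\alpha):=\alpha\|Q_\alpha^{-1}f_\delta\|.
\ee
Theorem 1 of \cite{R} asserts convergence to $y$ as $\delta\to0$ if $1<c<2$,
$a(t)\searrow0$, $\dot a/a\to0$, and $e^th_\delta(a(t))\to\infty$.

The closest later result known to us is that of Indratno and Ramm \cite{IR}.
They treat matrices and one step function $a(t)$ comparable to $e^{-t}$, and
prove convergence with $c\delta$ replaced by the larger threshold
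$c\delta^\ve$, $0<\ve<1$. Other stopping rules for the DSM are studied in
\cite{R2} and, for monotone operators, in \cite{HR}. For the underlying
principle of Morozov see \cite{M}, \cite{EHN}.

We find all $a(t)$ and $c$ for which rule \eqref{e3} is valid. Our only
standing assumption on $a$ is
\be\label{e4}
 a \text{ is measurable},\quad \inf_{s\le t}a(s)>0\ \ \forall t,\quad
 b:=\sup a<\infty,\quad \lim_{t\to\infty}a(t)=0 .
\ee
Since $G_\delta(0)=0$, equation \eqref{e3} has, for small $\delta$, a useless
root near $t=0$. The uniqueness statement of \cite{R} has to be read with
this root discarded. Accordingly, a \emph{stopping time} is a root $t\ge1$ of
\eqref{e3}. The worst-case error is
\[
 \err(\delta):=\sup\{\|u_\delta(t)-y\|:\ \|f_\delta-f\|\le\delta,\
 t\text{ is a stopping time}\}.
\]

For a function $\varphi(\alpha)$, $\alpha>0$, write
\[
 M_t[\varphi]:=\int_0^te^{s-t}\varphi(a(s))\,ds=\int\varphi\,d\mu_t .
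\]
This defines a measure $\mu_t$ on $(0,b]$ of mass $1-e^{-t}$. The following
quantities depend on $a$ alone:
\begin{gather*}
 \nu_t(\alpha):=\mu_t(\alpha,\infty),\qquad
 W(t):=\sup_{\alpha>0}\alpha\nu_t(\alpha),\\
 g_t(\lambda):=M_t\Big[\frac1{\lambda+\alpha}\Big],\qquad
 L(t):=\sup_{\lambda>0}\sqrt\lambda\,g_t(\lambda),\\
 B_\gamma(t):=\Big(\int_0^\infty\alpha^{2\gamma}\nu_t^2(\alpha)\,d\alpha\Big)^{1/2}
 \quad(0\le\gamma<\tfrac12),\qquad B_{1/2}(t):=M_t[\alpha].
\end{gather*}
We use the conditions
\begin{gather}
 \sup_{t\ge1}B_\gamma(t)L(t)^{2\gamma+1}<\infty, \tag{$S_\gamma$}\\
 \exists K:\quad g_t(\lambda)\le K\Big(\frac1{W(t)}+\frac1{\sqrt\lambda}\Big)
 \quad\text{for all }t\ge1,\ \lambda>0. \tag{$S_*$}
\end{gather}
Let $E$ and $E'$ be the spectral measures of $T$ and $Q$. Call $A$
\emph{nonlacunary} if, for some $\rho\in(0,1)$, one has
$E(\rho\alpha,\alpha]\ne0$ for all small $\alpha>0$. For a compact operator of
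infinite rank this means that its singular values satisfy
$\inf s_{k+1}/s_k>0$.

Our main result is Theorem \ref{T1}.

\begin{theorem}\label{T1}
Assume \eqref{e1} and \eqref{e4}.

{\rm(i)} Let $c>1$ and $(S_0)$ hold, or let $c=1$ and $(S_*)$ hold. Then
$\lim_{\delta\to0}\err(\delta)=0$ for all $A$, $y$ and $u_0$.

{\rm(ii)} Let $c>1$ and $(S_0)$ fail, or let $c=1$ and $(S_*)$ fail. Then for
every nonlacunary $A$ there is a $y$ with
$\limsup_{\delta\to0}\err(\delta)=\infty$.

{\rm(iii)} If $0<c<1$ and $R(A)$ is not closed, then $\err(\delta)=\infty$ for
all $y$ and $\delta$.
\end{theorem}

\begin{remark}\label{R1}
For $c\ge1$ and small $\delta$ a stopping time exists, except when $c=1$,
$\|f_\delta-f\|=\delta$ and $f_\delta-f\in N(A^*)$. In that case the noise does
not enter \eqref{e2}, and $u_\delta(\infty)=y$. If $a$ is nonincreasing, the
stopping time is unique. See Lemma \ref{L1}.
\end{remark}

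The next theorem concerns the order $\delta^\kappa$,
$\kappa:=2\gamma/(2\gamma+1)$, which is the optimal one on the source sets
$\{T^\gamma v:\|v\|\le{\rm const}\}$ (see \cite[Ch.~3]{EHN}).

\begin{theorem}\label{T2}
Let the assumptions of Theorem \ref{T1}{\rm(i)} hold and $0<\gamma\le\frac12$.
If $(S_\gamma)$ holds and $y=T^\gamma v$, then $\err(\delta)=O(\delta^\kappa)$.
If $(S_\gamma)$ fails, then for every nonlacunary $A$ there is a $y=T^\gamma v$
with $\limsup_{\delta\to0}\delta^{-\kappa}\err(\delta)=\infty$.
\end{theorem}

For monotone $a$ all these conditions say that $e^{pt}a(t)$ is almost
increasing for a suitable $p$, that is,
\[
 \exists K:\quad a(s)\le Ke^{p(t-s)}a(t)\quad\text{for all }0\le s\le t.
 \tag{$D_p$}
\]

\begin{theorem}\label{T3}
Let $a$ be nonincreasing and satisfy \eqref{e4}, and let $0\le\gamma\le\frac12$.
Then $(S_\gamma)$ holds if and only if $(D_p)$ holds for some
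$p<2/(2\gamma+1)$, and $(S_*)$ holds if and only if $(D_1)$ holds. If $c>1$ and
$(S_0)$ holds, then the stopping time $t_\delta$ satisfies
\be\label{e5} \lim_{\delta\to0}\delta/\sqrt{a(t_\delta)}=0. \ee
\end{theorem}

The assumption $\dot a/a\to0$ of \cite{R} implies $(D_p)$ for every $p>0$.
Under it, therefore, every $c\ge1$ is allowed, the condition
$e^th_\delta(a(t))\to\infty$ is not needed, and the optimal order is attained
for all $0<\gamma\le\frac12$. Relation \eqref{e5} is formula (36) of \cite{R},
which is proved there only under a source condition. Its analogue for
Morozov's principle is known; see \cite{AR}.

Finally, the conditions for monotone $a$ remain sufficient beyond the linear
Hilbert space setting. Let $X$ and $Y$ be Banach spaces, $X$ uniformly convex.
Let $F:X\to Y$ be weakly sequentially continuous and locally Lipschitz, and let
$F(u)=f$ have exactly one solution $y$ of minimal norm, $y\ne0$. For each
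$\alpha>0$ choose a minimizer $w_\delta(\alpha)$ of
$\|F(w)-f_\delta\|^2+\alpha\|w\|^2$. We assume that $w_\delta(a(t))$ is strongly
measurable in $t$, which is automatic for step functions $a$. Replace \eqref{e2}
and the definition of $h_\delta$ by
\be\label{e6}
 \dot u_\delta=-u_\delta+w_\delta(a(t)),\quad u_\delta(0)=u_0,\qquad
 h_\delta(\alpha):=\|F(w_\delta(\alpha))-f_\delta\|.
\ee
For a bounded linear operator in $H$ this is the original method.

\begin{theorem}\label{T4}
In this setting let $a$ be nonincreasing and satisfy \eqref{e4}. Let $c>1$ and
$(D_p)$ hold with some $p<2$, or let $c=1$ and $(D_1)$ hold. For small $\delta$
there is a unique stopping time whenever
$\operatorname{dist}(f_\delta,F(X))<c\delta$, and
$\lim_{\delta\to0}\err(\delta)=0$.
\end{theorem}

By Theorems \ref{T1} and \ref{T3}, neither condition on $a$ in Theorem \ref{T4}
can be weakened. Section 2 contains the proofs. It ends with two remarks, on
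exponential $a(t)$ and on the scheme of \cite{IR}.

\section{Proofs.}
Constants $C,C_1$ are positive and do not depend on $t$, $\delta$, $f_\delta$.
Put
\[
 z:=f_\delta-f,\quad r_\alpha(\lambda):=\frac\alpha{\alpha+\lambda},\quad
 h_0(\alpha):=\|r_\alpha(Q)f\|,\quad G_0(t):=M_t[h_0],
\]
and $R_t:=A^*g_t(Q)$. The functions $h_\delta$ and $h_0$ are nondecreasing, and
$|G_\delta-G_0|\le\|z\|$. By the polar decomposition of $A$, the parts of $T$
and $Q$ orthogonal to their null-spaces are unitarily equivalent, and
\[
 h_0^2(\alpha)=\int\lambda r_\alpha^2(\lambda)\,d(E_\lambda y,y)\le\alpha\|y\|^2,
 \qquad \|R_tz\|^2=\int\lambda g_t^2(\lambda)\,d(E'_\lambda z,z).
\]
Thus $\|R_t\|\le L(t)$. By \eqref{e4}, $L(t)$ is bounded on bounded intervals.
By dominated convergence, $M_t[\varphi]\to\varphi(+0)$ as $t\to\infty$ if
$\varphi$ is bounded on $(0,b]$ and has a limit at $0$ (cf.\ \cite[Lemma 6]{R}).
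Integrating \eqref{e2} gives
\be\label{e7}
 u_\delta(t)-y=R_tz+d(t),\qquad d(t):=e^{-t}(u_0-y)-M_t[r_\alpha(T)y].
\ee
The term $d(t)$ is bounded, and it tends to $0$ as $t\to\infty$ because
$y\perp N(A)$.

\begin{lemma}\label{L1}
Let $c\ge1$. If $t\ge1$ and $G_\delta(t)\le c\delta$, then $e^{-t}\le C\delta$.
If in addition $y=T^\gamma v$, $0<\gamma\le\frac12$, and $\delta\le1$, then
$\|d(t)\|\le C\delta^\kappa$. The assertions of Remark \ref{R1} hold.
\end{lemma}

\begin{proof}
We have $e^{1-t}G_0(1)\le G_0(t)\le(c+1)\delta$, and $G_0(1)>0$ since $f\ne0$.
This is the first claim. Let $x:=M_t[r_\alpha(T)v]$. Then $\|x\|\le\|v\|$ and
$\|T^{\gamma+1/2}x\|=\|M_t[r_\alpha(Q)f]\|\le(c+1)\delta$. The moment
inequality $\|T^\gamma x\|\le\|T^{\gamma+1/2}x\|^\kappa\|x\|^{1-\kappa}$ gives
the second claim.

If $(c+1)\delta<G_0(1)$, then $G_\delta(1)>c\delta$. Also
$G_\delta(\infty)=\|Pz\|$, where $P$ is the orthoprojector onto $N(A^*)$. So a
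stopping time exists unless $\|Pz\|=c\delta$. This is the exceptional case of
Remark \ref{R1}, and in it $R_tz=0$.

Let $a$ be nonincreasing, and let $t_1$ be the first stopping time. The function
$e^t(G_\delta(t)-c\delta)$ has derivative $e^t(h_\delta(a(t))-c\delta)$ almost
everywhere. This expression is negative somewhere in $(1,t_1)$, and hence at all
later times. Therefore $G_\delta(t)<c\delta$ for $t>t_1$.
\end{proof}

It remains to estimate $R_tz$. From now on $t\ge1$, and $m=m(t)$ is a median of
$\mu_t$. Each of the sets $(0,m]$ and $[m,\infty)$ thus carries at least half of
the mass of $\mu_t$, which is more than $\frac14$.

\begin{lemma}\label{L2}
If $\varphi\ge0$ is nondecreasing, then
\be\label{e8} M_t[\varphi]\le W(t)\int_0^\infty\varphi(\alpha)\alpha^{-2}d\alpha . \ee
Moreover, $W(t)\to0$ as $t\to\infty$, and
\be\label{e9}
 m\le4W(t),\qquad L(t)\ge\frac1{8\sqrt m},\qquad e^{-t}\le CW(t).
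\ee
\end{lemma}

\begin{proof}
One has $\mu_t[\sigma,\infty)\le W/\sigma=W\int_\sigma^\infty\alpha^{-2}d\alpha$.
Applying this to the half-lines $\{\varphi>\tau\}$ and integrating over $\tau$
gives \eqref{e8}. Taking $\sigma=m$ gives $m\le4W$. Next,
$g_t(m)\ge\mu_t(0,m]/(2m)\ge1/(8m)$. If $\alpha<\inf_{[0,1]}a$, then
$\nu_t(\alpha)\ge e^{-t}$. Finally, $W(t)\le M_t[\alpha]\to0$.
\end{proof}

For a nonlacunary $A$ we decrease $\rho$ so that $E(\rho\alpha,\alpha]\ne0$ for
all $\alpha\le b$, and put $H_1:=E(0,b]H$. This subspace is invariant under $T$,
lies in $D(A)$, and is orthogonal to $N(A)$.

\begin{lemma}\label{L3}
Let $0\le\gamma\le\frac12$ and $y=T^\gamma v$. Then
$G_0(t)\le CB_\gamma(t)\|v\|$. If $A$ is nonlacunary, then
\[
 B_\gamma(t)\le C\sup\{G_0(t):v\in H_1,\ \|v\|\le1\},\qquad
 \sqrt\rho\,L(t)\le\|R_t\| .
\]
\end{lemma}

\begin{proof}
Let $\gamma<\frac12$. Since $h_0(+0)=0$,
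\be\label{e10} G_0(t)=\int_0^\infty\nu_t(\alpha)h_0'(\alpha)\,d\alpha . \ee
We have $h_0'(\alpha)^2\le\|\partial_\alpha r_\alpha(Q)f\|^2
=\int\lambda^{3+2\gamma}(\lambda+\alpha)^{-4}d(E_\lambda v,v)$. The substitution
$\alpha=\lambda x$ yields
\be\label{e11}
 \int_0^\infty\alpha^{-2\gamma}h_0'(\alpha)^2d\alpha\le
 \|v\|^2\int_0^\infty\frac{dx}{x^{2\gamma}(1+x)^4}<\infty .
\ee
The upper bound follows from the Cauchy inequality. For $\gamma=\frac12$ it
follows from $h_0(\alpha)\le\alpha\|v\|$.

For the converse put $\beta:=\gamma+\frac12$, $\alpha_k:=b\rho^k$,
$I_k:=(\alpha_{k+1},\alpha_k]$, $k\ge0$, and choose unit vectors
$\xi_k\in E(I_k)H$. If $\gamma=\frac12$, take $v=\xi_0$; then
$h_0(\alpha)\ge\rho\alpha/2$ on $(0,b]$, which suffices. If $\gamma<\frac12$, take
$v=\sum v_k\xi_k$, $v_k\ge0$. Then $h_0\ge\frac12\rho^2\alpha_k^\beta v_k$ on
$I_k$. So the supremum is at least $\frac12\rho^2\|x\|_{\ell^2}$, where
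$x_k:=\alpha_k^\beta\mu_t(I_k)$. On $I_k$ one has
$\nu_t\le\sum_{j\le k}\mu_t(I_j)$. By Young's inequality for convolutions,
\[
 B_\gamma^2(t)\le\sum_k\Big(\sum_{j\le k}\rho^{\beta(k-j)}x_j\Big)^2
 \le(1-\rho^\beta)^{-2}\|x\|_{\ell^2}^2 .
\]

Lastly, $\sqrt\lambda\,g_t(\lambda)$ decreases for $\lambda\ge b$. For
$\lambda\le b$ and $x\in E'(\rho\lambda,\lambda]H$ one has
$\|R_tx\|\ge\sqrt{\rho\lambda}\,g_t(\lambda)\|x\|$. Hence
$\|R_t\|\ge\sqrt\rho\,L(t)$.
\end{proof}

\begin{lemma}\label{L4}
If $(S_0)$ holds, then $\lim_{t\to\infty}G_0(t)L(t)=0$ for every $y$.
\end{lemma}

\begin{proof}
As $t$ grows, $e^t\nu_t(\alpha)$ increases to
$\Theta(\alpha):=\int_{\{a(s)>\alpha\}}e^sds<\infty$. By $(S_0)$ and \eqref{e9},
$B_0^2(t)\le Cm$. Since $\nu_t\ge\frac14$ on $(0,m)$,
\[
 \int_0^{m(t)}\Theta^2d\alpha\ge\frac{e^{2t}m}{16}\ge
 \frac{e^{2t}B_0^2(t)}{16C}\ge\frac{e^2B_0^2(1)}{16C}>0 .
\]
But $m(t)\to0$ by Lemma \ref{L2}. Thus $\Theta\notin L^2(0,\infty)$, and
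$e^tB_0(t)\to\infty$ by monotone convergence. Splitting \eqref{e10} at
$\alpha=\ve$ gives
\[
 \frac{G_0(t)}{B_0(t)}\le\Big(\int_0^\ve h_0'(\alpha)^2d\alpha\Big)^{1/2}
 +\frac{\Theta(\ve)\|f\|}{e^tB_0(t)} .
\]
Let $t\to\infty$ and then $\ve\to0$, using \eqref{e11} with $\gamma=0$. We get
$G_0=o(B_0)$, and $(S_0)$ finishes the proof.
\end{proof}

If $c>1$, then $(c-1)\delta\le G_0(t)$ at a stopping time. For $c=1$ this says
nothing, and the next lemma replaces it. Put
\[
 \omega_\delta(x):=\min(x,\delta\sqrt x),\qquad
 k_z(\alpha):=(z-r_\alpha(Q)z,z).
\]
The function $k_z$ is nonincreasing, $0\le k_z\le\|z\|^2$, and
\be\label{e12} M_t[k_z]=\int\lambda g_t(\lambda)\,d(E'_\lambda z,z). \ee

\begin{lemma}\label{L5}
Let $\psi(\alpha):=h_0^2(\alpha)+\min(\alpha,m)\|r_\alpha(T)y\|^2$. If
$\|z\|\le\delta$ and $G_\delta(t)\ge\delta$, then
$M_t[k_z]\le56M_t[\omega_\delta(\psi)]$. If also $(S_*)$ holds, then
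\be\label{e13}
 \|R_tz\|^2\le\frac{112K}{W(t)}M_t[\omega_\delta(\psi)]+K^2\delta^2 .
\ee
\end{lemma}

\begin{proof}
Write $k:=k_z$ and $\alpha':=\min(\alpha,m)$. We have
$\|r_\alpha(Q)z\|^2\le\delta^2-k(\alpha)$ and
\[
 |(r_\alpha(Q)f,r_\alpha(Q)z)|=
 |(T_{\alpha'}^{1/2}r_\alpha^2(T)y,\,A^*Q_{\alpha'}^{-1/2}z)|
 \le\sqrt{\psi(\alpha)k(\alpha')} .
\]
Since $h_0^2\le\psi$ and $2\sqrt{\psi k}\le8\psi+k/8$, it follows that
\[
 h_\delta^2\le V+9\psi,\qquad
 V:=\delta^2-\tfrac12k(\alpha)+\tfrac18k(\alpha')\ge\tfrac12\delta^2 .
\]
Consequently,
\be\label{e14}
 h_\delta\le\sqrt V+\min\Big(3\sqrt\psi,\frac{9\psi}{2\sqrt V}\Big)
 \le\delta+\frac{V-\delta^2}{2\delta}+\frac{7\omega_\delta(\psi)}\delta .
\ee
Because $m$ is a median and $k$ is nonincreasing,
\[
 M_t[k(\alpha')]\le M_t[k]+k(m)\mu_t(m,\infty)
 \le M_t[k]+k(m)\mu_t(0,m]\le2M_t[k].
\]
So $M_t[V-\delta^2]\le-\frac14M_t[k]$. Applying $M_t$ to \eqref{e14} gives
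\[
 \delta\le\delta-\frac{M_t[k]}{8\delta}+\frac{7M_t[\omega_\delta(\psi)]}\delta,
\]
which is the first claim.

By $(S_*)$, $\lambda g_t^2\le KW^{-1}\lambda g_t+K\sqrt\lambda\,g_t$. Integrate
this against $d(E'_\lambda z,z)$ and use \eqref{e12} and the Cauchy inequality:
\[
 \|R_tz\|^2\le KW^{-1}M_t[k]+K\delta\|R_tz\| .
\]
This implies \eqref{e13}.
\end{proof}

The following two lemmas produce unfavorable data.

\begin{lemma}\label{L6}
Let $c\ge1$ and $t\ge1$. There are $\delta\in[G_0(t)/(c+1),\,2G_0(t)]$ and $z$,
$\|z\|\le\delta$, such that $t$ is a stopping time and
$\|R_tz\|\ge\frac13\delta\|R_t\|$.
\end{lemma}

\begin{proof}
Choose a unit vector $\xi$ with $\|R_t\xi\|\ge\frac23\|R_t\|$, and put
$z=\delta\xi/2$. Then $G_\delta(t)-c\delta$ is continuous in $\delta$. Since
$|G_\delta-G_0|\le\delta/2$, it is positive at the left end of the stated
interval and nonpositive at the right end.
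\end{proof}

If $R(A)$ is not closed, there are unit vectors $\zeta_j\in E'(0,1/j]H$. For
fixed $\alpha$ and $t$ they satisfy, as $j\to\infty$,
\be\label{e15}
 \zeta_j\rightharpoonup0,\qquad \|r_\alpha(Q)\zeta_j-\zeta_j\|\to0,\qquad
 \|R_t\zeta_j\|\to0 .
\ee

\begin{lemma}\label{L7}
Let $c=1$, $t\ge1$, and let $R(A)$ be nonclosed. Suppose that $\delta>0$ and
$z_0\in H$ satisfy $G_0(t)+\|z_0\|\le\delta/3$ and
\be\label{e16} M_t[\omega_\delta(h_0^2)]>12M_t[k_{z_0}]+6\delta^2e^{-t}. \ee
Then there is a $z$, $\|z\|\le\delta$, such that $t$ is a stopping time and
$\|R_tz\|\ge\|R_tz_0\|-1$.
\end{lemma}

\begin{proof}
Choose the signs of the $\zeta_j$ so that $\re(\zeta_j,z_0)\le0$. Put
\[
 z=\pm(z_0+\theta\zeta_j),\qquad
 0\le\theta\le\eta:=(\delta^2-\|z_0\|^2)^{1/2}.
\]
Then $\|z\|\le\delta$. For $\theta=0$ one has $G_\delta(t)\le\delta/3$.

Let $\theta=\eta$ and $j\to\infty$. By \eqref{e15},
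$h_\delta^2(\alpha)\to S\pm S'$, where
\[
 S:=\eta^2+\|r_\alpha(Q)z_0\|^2+h_0^2,\qquad
 S':=2\re(r_\alpha(Q)f,r_\alpha(Q)z_0).
\]
Write $k:=k_{z_0}\le\delta^2/9$. Since $r_\alpha^2\ge1-2(1-r_\alpha)$, we have
$S\ge\delta^2-2k+h_0^2$. Also $S\ge8\|z_0\|^2$ and $|S'|\le2h_0\|z_0\|$. Hence
$\bar h:=\frac12(\sqrt{S+S'}+\sqrt{S-S'})$ satisfies
\[
 \bar h^2=\tfrac12\Big(S+\sqrt{S^2-S'^2}\Big)\ge S-\frac{S'^2}{2S}
 \ge\delta^2-2k+\tfrac12h_0^2 .
\]
Therefore
\[
 \bar h\ge\sqrt{\delta^2-2k}+\frac{h_0^2/2}{2\delta+h_0}
 \ge\delta-\frac{2k}\delta+\frac{\omega_\delta(h_0^2)}{6\delta},
\]
and \eqref{e16} gives $M_t[\bar h]>\delta$. By dominated convergence,
$G_\delta(t)>\delta$ for one of the two signs and all large $j$. Fix this sign
and a large $j$ with $\delta\|R_t\zeta_j\|\le1$. By continuity, some
$\theta\in(0,\eta)$ gives $G_\delta(t)=\delta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
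(i) By Lemma \ref{L1}, stopping times tend to infinity as $\delta\to0$,
uniformly in $f_\delta$. By \eqref{e7} it suffices to show that $R_tz\to0$
uniformly. If $c>1$, then
\[
 \|R_tz\|\le\delta L(t)\le G_0(t)L(t)/(c-1)\to0
\]
by Lemma \ref{L4}.

Let $c=1$. The function $\omega_\delta$ is nondecreasing and has Lipschitz
constant $1$. By \eqref{e8} and \eqref{e9},
\be\label{e17}
 \frac{M_t[\omega_\delta(\psi)]}{W(t)}\le
 \int_0^\infty\min(h_0^2,\delta h_0)\,\frac{d\alpha}{\alpha^2}
 +4M_t[\|r_\alpha(T)y\|^2].
\ee
The last term tends to $0$ as $t\to\infty$. Furthermore,
\[
 \int_0^\infty h_0^2\,\frac{d\alpha}{\alpha^2}=
 \int\!\!\int_0^\infty\frac{\lambda\,d\alpha}{(\lambda+\alpha)^2}\,d(E_\lambda y,y)
 =\|y\|^2 .
\]
So the integral in \eqref{e17} tends to $0$ with $\delta$, by dominated
convergence. Now apply \eqref{e13}.

(ii) For use in Theorem \ref{T2} as well, let $c\ge1$ and suppose that
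$(S_\gamma)$ fails for some $\gamma\in[0,\frac12]$. With $y=T^\gamma v$, the maps
$v\mapsto\|R_t\|^{2\gamma+1}G_0(t)$, $t\ge1$, are continuous seminorms on $H_1$.
By Lemma \ref{L3} they are not uniformly bounded. The uniform boundedness
principle gives $v\in H_1$ and $t_n$ such that
$\|R_{t_n}\|^{2\gamma+1}G_0(t_n)\to\infty$. Necessarily $t_n\to\infty$, so
$G_0(t_n)\to0$. Lemma \ref{L6} supplies $\delta_n\to0$ and $z_n$ for which $t_n$
is a stopping time and
\be\label{e18}
 \delta_n^{-\kappa}\|R_{t_n}z_n\|\ge
 \tfrac13\big(\delta_n\|R_{t_n}\|^{2\gamma+1}\big)^{1/(2\gamma+1)}\to\infty .
\ee
The case $\gamma=\kappa=0$, together with \eqref{e7}, proves (ii) for $c>1$.

Now let $c=1$ and let $(S_*)$ fail. There are $t_n\ge1$ and $\lambda_n>0$ with
\be\label{e19}
 q_n:=g_{t_n}(\lambda_n)\ge n^6\big(W_n^{-1}+\lambda_n^{-1/2}\big),\qquad
 W_n:=W(t_n).
\ee
Since $q_n\le1/\lambda_n$ and $L(t_n)\ge n^6$, we have $\lambda_n\to0$ and
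$t_n\to\infty$. Passing to a subsequence and renumbering preserves \eqref{e19}.
So we may assume that $\lambda_n\le b$ and $M_{t_n}[\sqrt\alpha]\le n^{-3}$.

Choose $\alpha_n\in(0,b)$ with $\alpha_n\nu_{t_n}(\alpha_n)\ge W_n/2$. The
operators $n\alpha_n^{-1/2}Ar_{\alpha_n}(T)$ on $H_1$ have norms at least
$n\sqrt\rho/2$. By the uniform boundedness principle, there is a $y\in H_1$ such
that $h_0(\alpha_n)\ge\sqrt{\alpha_n}/n$ for infinitely many $n$. For these $n$
take $t=t_n$ and $\delta=n^{-2}$. Then $G_0(t)\le n^{-3}\|y\|$, and
\[
 M_t[\omega_\delta(h_0^2)]\ge
 \nu_t(\alpha_n)\min\big(\alpha_nn^{-2},\sqrt{\alpha_n}\,n^{-3}\big)
 \ge\tfrac12\min(1,b^{-1/2})\,n^{-3}W_n .
\]
Choose $z_0\in E'(\rho\lambda_n,\lambda_n]H$ with
$\|z_0\|=n/(q_n\sqrt{\lambda_n})\le n^{-5}$. Then $\|R_tz_0\|\ge n\sqrt\rho$. The
function $\lambda g_t(\lambda)$ increases, so \eqref{e12}, \eqref{e19} and
\eqref{e9} give
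\[
 M_t[k_{z_0}]\le\lambda_nq_n\|z_0\|^2=\frac{n^2}{q_n}\le n^{-4}W_n,\qquad
 \delta^2e^{-t}\le Cn^{-4}W_n .
\]
Thus Lemma \ref{L7} applies for large $n$, and
$\err(n^{-2})\ge n\sqrt\rho-C$ for infinitely many $n$.

(iii) Fix $\delta$, and fix $\ve>0$ with $2\ve<c<1-4\ve$. Let $t$ be so large
that $e^{-t}\le\ve$ and $G_0(t)\le\ve\delta$. Choose $z_0$ with
$\|z_0\|=\ve\delta$ and $\|R_tz_0\|\ge\ve\delta\|R_t\|/2$. Put
$z=z_0+\theta\zeta_j$, $0\le\theta\le(1-\ve)\delta$. At $\theta=0$ one has
$G_\delta(t)\le2\ve\delta<c\delta$. At the other end, \eqref{e15} gives
\[
 \liminf_{j\to\infty}G_\delta(t)\ge(1-\ve)^2\delta-2\ve\delta>c\delta .
\]
So, for large $j$, some $\theta$ makes $t$ a stopping time. Hence
$\err(\delta)\ge\ve\delta\|R_t\|/2-C$ for all large $t$. Finally,
$\|R_t\|\to\infty$, because $g_t(\lambda)\to1/\lambda$ and $Q$ has arbitrarily
small positive spectral points.
\end{proof}

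\begin{proof}[Proof of Theorem \ref{T2}]
By Lemma \ref{L1}, $\|d(t)\|\le C\delta^\kappa$ at every stopping time. Thus the
negative assertion follows from \eqref{e18}, and for the positive one it
suffices to bound $R_tz$. Assume $(S_\gamma)$.

If $c>1$, Lemma \ref{L3} gives
$(c-1)\delta\le G_0(t)\le CL(t)^{-2\gamma-1}$. Hence
$\|R_tz\|\le\delta L(t)\le C\delta^\kappa$.

Let $c=1$. Since $\lambda^{2\gamma}\alpha^{1-2\gamma}\le\lambda+\alpha$,
\[
 \psi(\alpha)\le\int\frac{\alpha^2\lambda^{2\gamma}}{\lambda+\alpha}\,d(E_\lambda v,v)
 \le\alpha^{2\gamma+1}\|v\|^2 .
\]
For $\gamma<\frac12$, apply \eqref{e8} and split the integral at
$\alpha=\delta^{2/(2\gamma+1)}$:
\[
 M_t[\omega_\delta(\psi)]\le CW(t)\int_0^\infty
 \min(\alpha^{2\gamma+1},\delta\alpha^{\gamma+1/2})\frac{d\alpha}{\alpha^2}
 \le C_1W(t)\delta^{2\kappa}.
\]
For $\gamma=\frac12$, condition $(S_{1/2})$ and \eqref{e9} give
\[
 M_t[\omega_\delta(\psi)]\le\delta\|v\|B_{1/2}(t)\le C\delta L(t)^{-2}
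 \le256C\delta W(t).
\]
In both cases \eqref{e13} yields $\|R_tz\|=O(\delta^\kappa)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
Put $\beta:=\gamma+\frac12$. Monotonicity of $a$ implies
\be\label{e20}
 \frac1{2(\lambda+a(t-1))}\le g_t(\lambda)\le\frac1{\lambda+a(t)},\qquad
 \frac1{4\sqrt{a(t-1)}}\le L(t)\le\frac1{2\sqrt{a(t)}} .
\ee

Assume $(D_p)$ with $p\beta<1$. Minkowski's inequality, applied to the integral
over $s$ which defines $\nu_t$, gives the first of the estimates
\be\label{e21}
 B_\gamma(t)\le M_t[\alpha^\beta]\le\frac{K^\beta a(t)^\beta}{1-p\beta}.
\ee
With \eqref{e20} this is $(S_\gamma)$. Next assume $(D_1)$. Then $a(s)>\alpha$
implies $e^{s-t}<Ka(t)/\alpha$, so $\nu_t(\alpha)\le Ka(t)/\alpha$ and
\be\label{e22} W(t)\le Ka(t). \ee
With \eqref{e20} this gives $(S_*)$.

In the converse direction it is enough to verify $(D_p)$ for large $s\le t$,
since $a$ lies between positive constants on each bounded interval.

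Assume $(S_*)$, and use it at time $t+1$ with $\lambda=a(t)$. By \eqref{e20},
\[
 \frac1{4a(t)}\le\frac K{W(t+1)}+\frac K{\sqrt{a(t)}},
\]
so $W(t+1)\le8Ka(t)$ for large $t$. If $1\le s\le t$ and $\alpha<a(s)$, then
$\nu_{t+1}(\alpha)\ge e^{s-t-2}$. Thus $e^{s-t-2}a(s)\le W(t+1)$, and $(D_1)$
follows.

Assume $(S_\gamma)$. We use a self-improvement argument of Bari--Stechkin type
(cf.\ \cite{BS}). Let $l:=2$ if $\gamma<\frac12$ and $l:=1$ if $\gamma=\frac12$.
Put $\chi(s):=(e^sa(s)^\beta)^l$ and $Z(t):=\int_1^t\chi\,ds$. Then
\[ (e^tB_\gamma(t))^l\ge Z(t)/2 . \]
For $l=1$ this is obvious. For $l=2$, the set
$J:=\{s\in[0,t]:a(s)>\alpha\}$ is empty or an interval starting at $0$, whence
\[
 (e^t\nu_t(\alpha))^2=2\int_Je^s(e^s-1)\,ds\ge\int_{J\cap[1,t]}e^{2s}ds ;
\]
now multiply by $\alpha^{2\gamma}$ and integrate over $\alpha$.

By $(S_\gamma)$ and \eqref{e20}, $B_\gamma(t+1)\le Ca(t)^\beta$. Hence
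$Z(t)\le Z(t+1)\le C_1\chi(t)$, so $\dot Z\ge Z/C_1$ almost everywhere. Also
$Z(s)\ge\int_{s-1}^s\chi\ge e^{-l}\chi(s)$ for $s\ge2$. Therefore
\[
 C_1\chi(t)\ge Z(t)\ge e^{(t-s)/C_1}Z(s)\ge e^{-l}e^{(t-s)/C_1}\chi(s),
 \qquad 2\le s\le t .
\]
This is $(D_p)$ with $p=\beta^{-1}\big(1-(lC_1)^{-1}\big)<\beta^{-1}$.

Finally, if $c>1$ and $(S_0)$ holds, then $(D_p)$ and \eqref{e20} give
$a(t)^{-1/2}\le CL(t)$. So \eqref{e5} follows from
$(c-1)\delta\le G_0(t_\delta)$ and Lemma \ref{L4}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T4}]
Minimizers exist by weak lower semicontinuity and reflexivity. Put
\[ \Delta(w):=\|F(w)-f\|+(\|w\|^2-\|y\|^2)_+ . \]
If $\Delta(w_n)\to0$, then every weak limit point of $w_n$ is a solution of norm
at most $\|y\|$, and so equals $y$. By uniform convexity, $w_n\to y$. Since also
$\|w-y\|\le2\|y\|+\sqrt{\Delta(w)}$, for every $\ve>0$ there is a $C_\ve$ with
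\be\label{e23} \|w-y\|\le\ve+C_\ve\Delta(w),\qquad w\in X. \ee
Comparing $w_\delta(\alpha)$ with $0$ and with $y$ gives $h_\delta\le C$ for
$\delta\le1$, and
\be\label{e24}
 \|w_\delta(\alpha)\|^2-\|y\|^2\le(\delta^2-h_\delta^2(\alpha))/\alpha .
\ee

We use the value function of the minimization problem, a standard tool (see
\cite{IJ}), in the form
\[
 \Phi_\delta(\alpha):=\max_w\Big[\|y\|^2-\|w\|^2+
 \frac{\delta^2-\|F(w)-f_\delta\|^2}\alpha\Big]\ge0 .
\]
Let $\Phi_0$ correspond to $\delta=0$ and the data $f$. The square root of
$\min_w(\|F(w)-f_\delta\|^2+\alpha\|w\|^2)$ is $1$-Lipschitz in $f_\delta$. So
$\Phi_\delta(\alpha)\to\Phi_0(\alpha)$ as $\delta\to0$, uniformly in $f_\delta$.
By \eqref{e24}, the exact-data minimizers satisfy
$\Delta\le\sqrt\alpha\|y\|$. They tend to $y$ as $\alpha\to0$, and hence
$\Phi_0(+0)=0$.

The function $\Phi_\delta$ is convex in $1/\alpha$, with subgradient
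$\delta^2-h_\delta^2(\alpha)$. Thus $h_\delta$ is nondecreasing, and $\Phi_\delta$
is a primitive of $(h_\delta^2-\delta^2)\alpha^{-2}$. The set
$\{h_\delta>\delta\}$ is empty or a half-line, and $\Phi_\delta\ge0$. Therefore
\be\label{e25}
 \int_0^\sigma(h_\delta^2-\delta^2)_+\frac{d\alpha}{\alpha^2}
 \le\Phi_\delta(\sigma),\qquad\sigma>0 .
\ee

Fix $\alpha>0$. Testing with $w=(1-\ve)y$, $\ve$ small, and using the Lipschitz
property shows that $\Phi_0(\alpha)>0$. If $h_\delta(\alpha)\to0$ along a sequence
of data with $\delta\to0$, then \eqref{e23} and \eqref{e24} would give
$w_\delta(\alpha)\to y$ and $\Phi_\delta(\alpha)\to0$, a contradiction. Hence
$G_\delta(1)\ge\frac12h_\delta(a(1))$ is bounded below by a positive constant for
small $\delta$. Since $G_\delta(t)\ge e^{1-t}G_\delta(1)$, stopping times satisfy
$e^{-t}\le C\delta$. Also
$G_\delta(\infty)=h_\delta(+0)=\operatorname{dist}(f_\delta,F(X))$. Existence and
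uniqueness now follow as in Lemma \ref{L1}.

Let $t$ be a stopping time. By \eqref{e6}, \eqref{e23} and \eqref{e24},
\[
 \|u_\delta(t)-y\|\le e^{-t}\|u_0-y\|+\ve+C_\ve\big((c+1)\delta+\Gamma\big),\quad
 \Gamma:=\frac{M_t[(\delta^2-h_\delta^2)_+]}{a(t)} .
\]
It remains to prove that $\Gamma\to0$ uniformly as $\delta\to0$.

Let $c>1$. For $\alpha\le\sigma/2$, restricting the integral \eqref{e25} to
$(\alpha,2\alpha)$ gives
$h_\delta(\alpha)\le\delta+\sqrt{2\alpha\Phi_\delta(\sigma)}$. By \eqref{e21} with
$\beta=\frac12$,
\[
 (c-1)\delta\le C\sqrt{\Phi_\delta(\sigma)a(t)}+C\nu_t(\sigma/2).
\]
For fixed $\sigma$ we have $\nu_t(\sigma/2)=O(e^{-t})=o(\sqrt{a(t)})$, by $(D_p)$
with $s=0$. Let $\delta\to0$ and then $\sigma\to0$. We obtain
$\Gamma\le\delta^2/a(t)\to0$.

Let $c=1$. From $M_t[h_\delta]=\delta\ge M_t[\delta]$ we get
$M_t[(\delta-h_\delta)_+]\le M_t[(h_\delta-\delta)_+]$. Using \eqref{e8},
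\eqref{e22} and \eqref{e25},
\[
 \Gamma\le\frac{2\delta M_t[(h_\delta-\delta)_+]}{a(t)}
 \le K\int_0^\infty2\delta(h_\delta-\delta)_+\frac{d\alpha}{\alpha^2}
 \le K\Big(\Phi_\delta(\sigma)+\frac{C\delta}\sigma\Big).
\]
Again let $\delta\to0$ and then $\sigma\to0$.
\end{proof}

\begin{remark}\label{R2}
Let $a(t)=a_0e^{-pt}$, $p>0$. For every linear $A$ with nonclosed range, lacunary
or not, and every $y$ as in \eqref{e1}, one has $\err(\delta)\to0$ if and only if
either $c>1$ and $p<2$, or $c=1$ and $p\le1$.

Only the failure for $c\ge1$ needs proof. Let $\lambda\to+0$ in the spectrum of
$Q$, and define $t$ by $a(t-1)=\lambda$. By \eqref{e20},
$\|R_tx\|\ge\|x\|/(5\sqrt\lambda)$ for $x\in E'(\lambda/2,2\lambda)H$.

If $p\ge2$, then $G_0(t)\|R_t\|$ stays away from zero, because
$G_0(t)\ge e^{1-t}G_0(1)$. Lemma \ref{L6} gives
$\limsup_{\delta\to0}\err(\delta)>0$.

If $c=1$ and $p>1$, fix $\delta<h_0(a(1))/7$ and any $\Lambda>0$. Take $z_0$ in
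the above subspace with $\|z_0\|=\Lambda\sqrt\lambda$. Then
$M_t[k_{z_0}]\le\Lambda^2\lambda=o(e^{-t})$, while
$M_t[\omega_\delta(h_0^2)]\ge\delta h_0(a(1))e^{-t}>7\delta^2e^{-t}$. Lemma
\ref{L7} applies for small $\lambda$ and gives $\err(\delta)\ge\Lambda/5-C$.
Hence $\err(\delta)=\infty$.
\end{remark}

\begin{remark}\label{R3}
The iteration of \cite{IR},
\[
 u_{n+1}=qu_n+(1-q)A^*Q_{\alpha_0q^{n+1}}^{-1}f_\delta,\qquad0<q<1,
\]
is \eqref{e2} sampled at $t_n=n\ln(1/q)$, with $a=\alpha_0q^{n+1}$ on
$(t_n,t_{n+1}]$. This $a$ satisfies $(D_1)$. Let $c\ge1$, exclude the exceptional
case of Remark \ref{R1}, and stop at the first $n\ge1$ with
$G_\delta(t_n)\le c\delta$. For small $\delta$ one has
$0\le t_n-t_\delta\le\ln(1/q)$. Then \eqref{e20} gives $g_{t_n}\le Cg_{t_\delta}$,
so $\|R_{t_n}z\|\le C\|R_{t_\delta}z\|$, and Lemma \ref{L1} controls $d(t_n)$. Thus
the threshold $c\delta^\ve$ of \cite{IR} can be lowered to $c\delta$, even with
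$c=1$, for any closed, densely defined $A$. The stopped iterates converge to $y$,
and their error is $O(\delta^\kappa)$ if $y=T^\gamma v$, $0<\gamma<\frac12$.
\end{remark}

\end{document}
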